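\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\price}{\mathrm{Price}}
\newcommand{\enr}{\mathrm{ENR}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\muk}{\mu^{(k)}}
\newcommand{\mul}{\mu^{(l)}}

\title{Explainable Clustering of Mixture Models via the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{price of explainability} measures how much a clustering deteriorates when it must be described by an axis-aligned decision tree. For $K$-medians clustering of mixtures with subexponential tails, Fleissner, Zarvandi and Ghoshdastidar (UAI 2026) showed that the price of a greedy tree tends to $1$ exponentially fast as the components move apart. Their proof rests on a minimax theorem for sums of translates. We give a short, self-contained proof of their bound, with the same assumptions, algorithm and constants. Each mean blocks at most two points of an evenly spaced grid, one grid point is left over, and the error of a cut at that point is at most a geometric series. The same argument proves their guarantee for kernel clustering with a smaller constant.
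\end{abstract}

\section{Introduction}

A clustering is easy to interpret when membership in each cluster can be decided by comparing a few features with thresholds. \citet{moshkovitz2020} formalized this by asking for an axis-aligned decision tree with one leaf for each of the $K$ clusters. The factor by which this requirement raises the clustering cost is the \emph{price of explainability}. For $K$-medians, its worst-case value is $\Theta(\log K)$ \citep{makarychev2023,gupta2023}.

Well-separated data allow much more. \citet{fleissner2026} introduce the Mixture Model Decision Tree (MMDT) algorithm and a measure of separation $q$, the explainability-to-noise ratio. Their main theorem bounds the price of MMDT by $1$ plus a term that decays exponentially in $q/(K-1)$.

The difficulty in this theorem is one-dimensional. Given up to $K$ means on a line, one needs a threshold between them at which the \emph{sum} of their tails is small. The midpoint of the widest gap is the obvious candidate, but many means may sit at the ends of that gap, and the resulting estimate loses a factor of order $K$. \citet{fleissner2026} avoid this loss by reducing to equally spaced means, using the minimax theorem of \citet[Theorem~1.3]{farkas2025}. That theorem is the main result of a separate paper, and its proof builds on earlier work on equioscillation.

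\paragraph{Contributions.}
We replace the minimax theorem by a count. Lay $2K-1$ equally spaced sites from the smallest mean to the largest. The two extreme means occupy the end sites. Every other mean, in turn, occupies the nearest free site on each side. Some site remains free, and we cut there. Each mean has occupied a site of its own between itself and the cut, so the sum of the tails is at most the corresponding sum over the grid. This proves the main theorem of \citet{fleissner2026} at full strength (Theorem~\ref{theo:price}). Appendix~\ref{app:price} contains the entire proof and relies on no outside result. The count also proves their kernel bound (Theorem~\ref{theo:kernel}), which is their only other use of the minimax theorem. Their lower bound is a separate construction that we do not revisit.

\paragraph{Related Work.}
The only earlier proof of Theorem~\ref{theo:price} that we know is that of \citet{fleissner2026}. We keep its outer structure, which charges a misrouted point to the diameter of the means at the node where the mistake occurs and then sums over nodes. This charging goes back to \citet{moshkovitz2020}. What we change is the construction of a good threshold, for which they use the theory of sums of translates \citep{fenton2000,farkas2025}. Our construction has classical relatives. Controlling a sum of translates at a point whose $j$-th nearest center is at distance at least proportional to $j$ is the idea of the Boutroux--Cartan lemma \citep{cartan1928}, and one-sided estimates of this kind follow from the rising sun lemma \citep{riesz1932}. Moving to the first free site is the parking rule of \citet{konheim1966}, which we apply in both directions.

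\section{Problem Setup and Definitions}\label{sec:setup}

The model and notation are those under which \citet{fleissner2026} state their theorem.

\subsection{Data Model}

Let $\nu=\sum_{k=1}^K p^{(k)}\nu^{(k)}$ be a mixture of $K\ge2$ distributions on $\R^d$, with weights $p^{(k)}\le\alpha/K$. Component $\nu^{(k)}$ is symmetric about its mean $\muk$, and the means are distinct. The components share their mean absolute deviations:
\[
\E_{x\sim\nu^{(k)}}\big[|x_i-\muk_i|\big]=\sigma_i\in(0,\infty)\qquad\text{for all } k\in[K],\ i\in[d].
\]
A sample $x\sim\nu$ is drawn together with its component, whose mean we call $\mu(x)$.

\subsection{Problem Statement}

A cut $(i,\theta)$ sends $x$ left if $x_i\le\theta$ and right otherwise. It \emph{separates} two points if it sends them in different directions. We seek a binary tree $T$ of cuts with exactly one mean in each leaf. Such a tree has $K-1$ internal nodes. We write $N(t)\subset[K]$ for the indices of the means that reach node $t$, and $\hat\mu(x)$ for the mean in the leaf of $x$.

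\subsection{Price of Explainability}

\begin{definition}[\textbf{Price of explainability}]
Let $\tilde\mu(x)$ be a coordinate-wise median of $\nu$ conditioned on the leaf of $x$. Then
\[
\price(T,\nu)=\frac{\E_{x\sim\nu}[\|x-\tilde\mu(x)\|_1]}{\E_{x\sim\nu}[\|x-\mu(x)\|_1]}.
\]
\end{definition}

\begin{definition}[\textbf{Explainability-to-noise ratio}]
The separation of the mixture is measured by
\[
\enr(\nu)=\min_{k\ne l}\max_{i\in[d]}\frac{|\muk_i-\mul_i|}{\sigma_i}.
\]
\end{definition}

\section{The MMDT Algorithm}\label{sec:algo}

MMDT starts with all means at the root and splits every node $t$ with $|N(t)|\ge2$. A cut $(i,\theta)$ is \emph{admissible} at $t$ if $\min_{k\in N(t)}\muk_i<\theta<\max_{k\in N(t)}\muk_i$. When the components are known, MMDT takes an admissible cut that minimizes the error
\begin{equation}\label{eq:P}
P_t(i,\theta)=\sum_{k\in N(t)}p^{(k)}\,\Prob_{x\sim\nu^{(k)}}\big((i,\theta)\text{ separates $x$ from }\muk\big).
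\end{equation}
Otherwise it works with a tail estimate.

\begin{assumption}[\textbf{Subexponential tails}]\label{ass:tails}
There are $c_1,c_2>0$ with $\Prob_{x\sim\nu^{(k)}}(|x_i-\muk_i|>s)\le c_1e^{-c_2s/\sigma_i}$ for all $k\in[K]$, $i\in[d]$ and $s>0$.
\end{assumption}

The second version of MMDT takes an admissible cut that minimizes
\begin{equation}\label{eq:B}
B_t(i,\theta)=\frac{c_1}{2}\sum_{k\in N(t)}p^{(k)}\exp\left(-\frac{c_2|\theta-\muk_i|}{\sigma_i}\right).
\end{equation}
Both objectives agree with those of \citet{fleissner2026} up to positive factors that do not depend on the cut, so the minimizers are the same. Ties may be broken arbitrarily.

\section{Theoretical Analysis of MMDT}\label{sec:theory}

\begin{theorem}[\textbf{Upper bound on the price}; \citealp{fleissner2026}]\label{theo:price}
Let $\nu$ be a mixture as in Section~\ref{sec:setup} that satisfies Assumption~\ref{ass:tails}, and let $q=\enr(\nu)$. For the tree $T$ built by either version of MMDT,
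\[
\price(T,\nu)\le1+\frac{c_1\alpha q}{\exp\left(\frac{c_2q}{2(K-1)}\right)-1}.
\]
\end{theorem}

Appendix~\ref{app:price} gives the proof, which also accounts for the shape of the bound. The number $2(K-1)$ counts the steps of the grid, and the denominator comes from summing the tails over its sites.

\begin{remark}[\textbf{Restricted search}]
At each node, the proof compares the chosen cut only with $2K-3$ equally spaced cuts on one axis, namely an axis on which the means have the largest range relative to $\sigma_i$. The theorem therefore holds when \eqref{eq:P} or \eqref{eq:B} is minimized over any set of admissible cuts containing these. This covers the single-axis acceleration of \citet{fleissner2026}. It also gives a finite search with the same guarantee, which can be used when the infimum over all admissible cuts is not attained.
\end{remark}

\begin{remark}[\textbf{Comparison to the minimax argument}]
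Let $u\in(0,1)$ be the factor by which the tail bound decays over one grid step. For the sum of exponentials at a node, the minimax theorem yields $2\sum_{j\ge1}u^{2j-1}$. Our count yields $2\sum_{j\ge1}u^j$, which is larger by the factor $1+u$ but is all that the theorem needs. The original proof goes on to bound $\sum_j u^{2j-1}$ by $\frac12\sum_ju^j$, although the first expression is the larger one. This does not affect the theorem: symmetry supplies the missing factor $\frac12$, because a cut sees only one of the two tails of a component.
\end{remark}

\section{Extension to Kernel Clustering}\label{sec:kernels}

\subsection{Assumptions}

The kernel setting of \citet{fleissner2026} keeps the condition $p^{(k)}\le\alpha/K$ and replaces the other assumptions as follows. Let $\kappa=\prod_{i=1}^d\kappa_i$ be a positive semi-definite kernel, where $\kappa_i(x,x')=g_i(|x_i-x_i'|)$ and $g_i$ is positive and decreasing with $g_i(0)=1$. Let $\phi:\R^d\to\mathcal H$ be its feature map. The mean of component $k$ is now $\muk=\E_{x\sim\nu^{(k)}}[\phi(x)]$. For all $k$, $i$ and $\bar x\in\supp(\nu)$, assume that
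\[
\|\muk\|_{\mathcal H}^2=\sigma^2\in(0,1),\qquad \mathrm{Var}_{x\sim\nu^{(k)}}[\kappa_i(\bar x,x)]\le\epsilon^2 .
\]
Separation is measured by
\[
\tau=\min_{k\ne l}\max_{i\in[d]}\E_{x,x'\sim\nu^{(k)},\,y\sim\nu^{(l)}}[\kappa_i(x,x')-\kappa_i(x,y)],
\]
with $x,x',y$ independent. Writing $\tilde\mu(x)$ for the conditional mean of $\phi$ on the leaf of $x$, the price is
\[
\price_\kappa(T,\nu)=\frac{\E_{x\sim\nu}[\|\phi(x)-\tilde\mu(x)\|^2_{\mathcal H}]}{\E_{x\sim\nu}[\|\phi(x)-\mu(x)\|^2_{\mathcal H}]}.
\]

\subsection{Algorithm}

Given an axis $i$ and a prototype $\bar x$, put $\zeta(m)=\E_{x\sim\nu^{(m)}}[\kappa_i(\bar x,x)]$. At node $t$, Kernel MMDT selects $i$, indices $k,l\in N(t)$ and $\bar x\in\supp(\nu^{(k)})$ that maximize $\zeta(k)-\zeta(l)$. A threshold $\rho$ sends a point $x$ left if $\kappa_i(\bar x,x)\le\rho$, and an index $m$ left if $\zeta(m)\le\rho$. Among thresholds strictly between the extreme values of $\zeta$ on $N(t)$, the algorithm with known components minimizes
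\begin{equation}\label{eq:Q}
Q_t(\rho)=\sum_{m\in N(t)}p^{(m)}\,\Prob_{x\sim\nu^{(m)}}(\rho\text{ sends $x$ and $m$ in different directions}).
\end{equation}

\begin{theorem}[\textbf{Upper bound on the price for kernels}]\label{theo:kernel}
If $\tau>0$, the tree $T$ built by this algorithm satisfies
\[
\price_\kappa(T,\nu)\le1+\frac{1+\sigma^2}{1-\sigma^2}\cdot\frac{2\pi^2}{3}\cdot\frac{\alpha\epsilon^2(K-1)^2}{\tau^2}.
\]
\end{theorem}

\citet{fleissner2026} obtain this with $4+2\pi^2/3$ in place of $2\pi^2/3$. We prove it in Appendix~\ref{app:kernel}. The gain comes from keeping track of the number of components at each node.

\section{Discussion and Conclusion}

The guarantees for MMDT can be proved without identifying the worst arrangement of means on a line. It suffices to match the means to distinct grid sites that are at least as close to the cut. This matching does not depend on the tail bound, and it requires only that the bound be monotone, whereas the minimax theorem also requires convexity. The same threshold therefore serves for exponential, polynomial and Gaussian tail bounds. Like the original analysis, ours examines a single axis at each node. It would be interesting to know when several informative axes permit a faster rate of decay.

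\appendix

\section{Proof of Theorem \ref{theo:price}}\label{app:price}

\begin{proof}
We start with the count that produces the threshold.

\medskip\noindent
\textbf{Claim 1:} Let $(y_k)_{k\in N}$ be at most $n$ real numbers, repetitions allowed, with minimum $a$ and maximum $b>a$. Put $\delta=\frac{b-a}{2(n-1)}$. There is a point $\theta\in\{a+\delta,a+2\delta,\dots,b-\delta\}$, different from every $y_k$, such that for all non-increasing $h:(0,\infty)\to[0,\infty)$,
\[
\sum_{k\in N}h(|\theta-y_k|)\le2\sum_{j=1}^\infty h(j\delta).
\]

\noindent
\textbf{Proof of Claim 1:} Call the $2n-1$ points $a,a+\delta,\dots,b$ \emph{sites}. One index with $y_k=a$ occupies the site $a$, and one with $y_k=b$ occupies the site $b$. Each remaining index $k$, in turn, occupies the largest free site $\le y_k$ and the smallest free site $\ge y_k$, whichever of these exist. At most $2+2(n-2)=2n-2$ sites get occupied, so some site $\theta\in(a,b)$ stays free throughout.

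No index passes over a free site. Hence every $k$ occupies a site $z_k\ne\theta$ in the closed interval between $y_k$ and $\theta$, and so $|\theta-y_k|\ge|\theta-z_k|>0$. The $z_k$ are distinct, and at most two sites lie at each distance $j\delta$ from $\theta$. Therefore $\sum_kh(|\theta-y_k|)\le\sum_kh(|\theta-z_k|)\le2\sum_{j\ge1}h(j\delta)$. $\square$

\medskip
For an internal node $t$, let $(i_t,\theta_t)$ be the cut chosen by MMDT, and let
\[
r_t=\max_{i\in[d]}\ \max_{k,l\in N(t)}\frac{|\muk_i-\mul_i|}{\sigma_i}\ \ge\ q .
\]
We first bound the error at $t$. A cut separates $x$ from $\muk$ only if $x_i-\muk_i$ reaches $|\theta-\muk_i|$ in one particular direction. By symmetry, each direction carries half of the tail, so Assumption~\ref{ass:tails} gives $P_t\le B_t$ for every cut. (By taking limits, the assumption also holds for $s=0$, and with ``$\ge s$'' for $s>0$. This covers a mean or an atom at $\theta$.)

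Take an axis $i$ that attains $r_t$. Apply Claim~1 to the numbers $\muk_i$, $k\in N(t)$, with $n=K$ and $h(s)=e^{-c_2s/\sigma_i}$. Here $\delta=\frac{r_t\sigma_i}{2(K-1)}$. Writing $\lambda=\frac{c_2}{2(K-1)}$, we obtain an admissible cut $(i,\theta)$ with
\[
B_t(i,\theta)\le\frac{c_1}{2}\cdot\frac{\alpha}{K}\cdot2\sum_{j=1}^\infty e^{-j\lambda r_t}=\frac{c_1\alpha}{K}\cdot\frac1{e^{\lambda r_t}-1}.
\]
MMDT minimizes either $P_t$ or $B_t$. Since $P_t\le B_t$, in both cases
\begin{equation}\label{eq:node}
P_t(i_t,\theta_t)\le B_t(i,\theta)\le\frac{c_1\alpha}{K}\cdot\frac1{e^{\lambda r_t}-1}.
\end{equation}

It remains to add up the cost of the errors. The baseline cost is $S=\E[\|x-\mu(x)\|_1]=\sigma_1+\dots+\sigma_d$. If $\hat\mu(x)\ne\mu(x)$, consider the node $t$ at which the paths of $x$ and $\mu(x)$ part. Both $\mu(x)$ and $\hat\mu(x)$ reach $t$, so $\|\mu(x)-\hat\mu(x)\|_1\le\sum_jr_t\sigma_j=r_tS$. The paths part at a given node $t$ with probability at most $P_t(i_t,\theta_t)$. Medians minimize the $\ell_1$ cost within each leaf, so the triangle inequality yields
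\[
\E[\|x-\tilde\mu(x)\|_1]\le\E[\|x-\hat\mu(x)\|_1]\le S+\sum_tr_tS\cdot P_t(i_t,\theta_t).
\]
Divide by $S$ and insert \eqref{eq:node}:
\[
\price(T,\nu)\le1+\frac{c_1\alpha}{K}\sum_t\frac{r_t}{e^{\lambda r_t}-1}\le1+\frac{c_1\alpha q}{e^{\lambda q}-1}.
\]
The last step holds because the sum has $K-1$ terms, $r_t\ge q$, and $r/(e^{\lambda r}-1)$ decreases in $r>0$.
\end{proof}

\section{Proof of Theorem \ref{theo:kernel}}\label{app:kernel}

\begin{proof}
Let $\hat\mu(x)=\muk$ when $x$ reaches the leaf of index $k$, and let $\rho_t$ be the threshold chosen at node $t$. Since $\kappa(x,x)=1$, the baseline cost is $1-\sigma^2$. Since $\kappa\ge0$, we have $\|\phi(x)-\muk\|_{\mathcal H}^2\le1+\sigma^2$ for all $x$ and $k$. Conditional means minimize the squared cost within each leaf, so
\begin{equation}\label{eq:kernelprice}
\price_\kappa(T,\nu)\le1+\frac{1+\sigma^2}{1-\sigma^2}\,\Prob(\hat\mu(x)\ne\mu(x))\le1+\frac{1+\sigma^2}{1-\sigma^2}\sum_tQ_t(\rho_t).
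\end{equation}

Fix an internal node $t$ and put $n_t=|N(t)|$. For distinct $k,l\in N(t)$, there is an axis on which $\zeta(k)-\zeta(l)$ is at least $\tau$ on average over $\bar x\sim\nu^{(k)}$. For the maximizing axis and prototype, the values $\zeta(m)$, $m\in N(t)$, therefore have range at least $\tau$. By Chebyshev's inequality, the $m$-th probability in \eqref{eq:Q} is at most $\epsilon^2/|\rho-\zeta(m)|^2$. Claim~1, applied to these values with $n=n_t$ and $h(s)=\epsilon^2/s^2$, gives
\[
Q_t(\rho_t)\le\frac{\alpha}{K}\cdot2\sum_{j=1}^\infty\frac{4(n_t-1)^2\epsilon^2}{j^2\tau^2}=\frac{4\pi^2}{3}\cdot\frac{\alpha\epsilon^2(n_t-1)^2}{K\tau^2}.
\]
Node $t$ separates at least $n_t-1$ pairs of indices, and each pair is separated once. Hence
\[
\sum_t(n_t-1)^2\le(K-1)\sum_t(n_t-1)\le(K-1)\binom K2=\frac{K(K-1)^2}{2}.
\]
Substituting the last two displays into \eqref{eq:kernelprice} proves the theorem.
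\end{proof}

\end{document}
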